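\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\act}[1]{\langle #1 \rangle}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\algo}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{Non-Convex Split Feasibility Problems:\\ A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibali, Sabach and Voldman showed that bounded sequences of the CQ Algorithm converge whenever the two sets of the problem are closed and semi-algebraic. We give a short proof that uses only the Tarski--Seidenberg Theorem and the Curve Selection Lemma. It compares the iterates with one analytic arc of nearly shortest steps, and needs no stratification, no subdifferential calculus and no quoted Kurdyka--{\L}ojasiewicz inequality. The same argument proves the general convergence theorem for gradient-like descent sequences of semi-algebraic functions, on which their analysis rests.
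\end{abstract}

\section{Introduction}
The \textit{Split Feasibility} (SF) Problem goes back to Censor and Elfving \cite{CE}. Its data are non-empty closed sets $C \subseteq \real^{n}$ and $Q \subseteq \real^{m}$ and a matrix $A \in \real^{m \times n}$, and the task is to
\begin{equation*}
	\text{find } x \in C \text{ with } Ax \in Q.
\end{equation*}
The standard method for convex sets is Byrne's CQ Algorithm \cite{Byrne}. For non-convex sets, Chen, Pong, Tan and Zeng \cite{CPTZ} proved convergence of the whole sequence under assumptions that include smoothness of the squared distance to $Q$ near the image of a limit point. Gibali, Sabach and Voldman \cite{GSV} then showed that semi-algebraic sets and bounded iterates suffice. They deduce this from a Global Convergence Theorem for gradient-like descent sequences, which they quote from \cite{BSTV,STV}.
\medskip

Our goal is a simpler proof of both statements: the general one (Theorem \ref{T:Global}) and the one for the CQ Algorithm (Proposition \ref{P:CQ}). For semi-algebraic data each follows directly from Lemma \ref{L:Arc}. In particular, that lemma and Section \ref{SSec:CQ} form a complete proof for the CQ Algorithm.
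\medskip

The established method \cite{AB,ABS,BST} starts from the non-smooth Kurdyka--{\L}ojasiewicz (KL) inequality \cite{BDL,BDLS}. The simplest complete version of this method that we know is due to Lewis and Tian \cite[Theorems 4.1, 4.3, 5.4 and 6.5]{LT}. They prove the inequality on a manifold, extend it to non-smooth functions by stratification, make it uniform near the set of limit points, and sum a recursion that links two consecutive steps. The table compares the three routes to the result on the CQ Algorithm.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
	\hline
	Ingredient & Route of \cite{GSV} & Route of \cite{LT} & This paper \\ \hline
	Geometric input & \begin{tabular}{@{}c@{}}non-smooth \\ KL theorem\end{tabular} & \begin{tabular}{@{}c@{}}stratification, and a \\ curve in each stratum\end{tabular} & one curve \\ \hline
	Subgradient or slope estimate & yes & yes & no \\ \hline
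	Uniformization near limit points & yes & yes & no \\ \hline
	Recursion between two steps & yes & yes & no \\ \hline
\end{tabular}
\end{center}

The saving comes from working on the set of all possible \emph{steps} of the algorithm. Along an arc in this set, the minimality that defines a step can be differentiated by one-variable calculus, however singular $C$ and $Q$ are. Moreover, we attach to each step an energy whose decrease and whose derivative are controlled by the length of that same step, so the lengths telescope at once.
\medskip

Several ingredients are borrowed. Selecting a curve through points where the gradient is nearly smallest on each level is Kurdyka's idea \cite{K}. An additive tolerance like ours appears in \cite[Theorem 4.1]{LT}, which is the closest antecedent of Lemma \ref{L:Arc}, and a version for set-valued dynamics in continuous time appears in \cite{DD}. The estimate \eqref{E:Loj} that we obtain in this way is an inequality of {\L}ojasiewicz type, and the telescoping after it is the one used for smooth functions in \cite{AMA}. Using the value of a majorizing model as an energy goes back at least to \cite{BP} (see also \cite[Section 7]{LT}), and adding a squared step to the objective is familiar from \cite{OCBP}. Our contribution is to carry out the selection on the set of steps, which makes the intermediate theory unnecessary.
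\medskip

Section \ref{Sec:Alg} recalls the algorithms. Section \ref{Sec:Conv} proves the two main statements and then treats the other two methods analyzed in \cite{GSV}. Section \ref{Sec:Multi} deals with several sets.

\section{Algorithms for the SF Problem} \label{Sec:Alg}
For a non-empty closed set $D$ we write $\delta_{D}$ for its indicator function, $d_{D}$ for the distance to $D$, and $P_{D}(u)$ for the set of points of $D$ nearest to $u$. For a symmetric matrix $M \succ 0$ we put $\norm{x}_{M}^{2} = \act{x , Mx}$. The names of the models are those of \cite{GSV}.

\subsection{The Model (SF1-Penalized)}
Given $\lambda > 0$, this model minimizes
\begin{equation*}
	F_{1}(x , u) = \delta_{C}(x) + \delta_{Q}(u) + \frac{\lambda}{2}\norm{Ax - u}^{2}.
\end{equation*}
Both methods below minimize exactly in $u$, and they differ in their treatment of $x$.

\algo{\textbf{CQ Algorithm.} Take $x^{0} \in \real^{n}$ and $\tau > \lambda\norm{A}^{2}$. For $k \geq 0$ choose
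\begin{equation*}
	u^{k+1} \in P_{Q}(Ax^{k}), \qquad x^{k+1} \in P_{C}\Big(x^{k} - \frac{\lambda}{\tau}A^{T}(Ax^{k} - u^{k+1})\Big).
\end{equation*}}

\algo{\textbf{Alternating Minimization (AM).} Take $x^{0} \in \real^{n}$. For $k \geq 0$ choose
\begin{equation*}
	u^{k+1} \in P_{Q}(Ax^{k}), \qquad x^{k+1} \in \argmin_{x \in C} \norm{Ax - u^{k+1}}.
\end{equation*}}

The bound on $\tau$ is the one required by the proof in \cite[Section 3.1]{GSV}. The statement of Algorithm 4 there omits the factor $\lambda$, which cannot be dropped: the data $A = 1$, $C = \real$, $Q = \{0\}$, $\lambda = 4$, $\tau = 2$ give $x^{k+1} = -x^{k}$.

The two Projected Gradient methods of \cite{GSV} are instances of the CQ Algorithm. One is the case $\lambda = 1$ with $Q$ convex. The other arises from the sets $C \times Q$ and $\{0\}$ and the matrix $[A , -I]$.

\subsection{The Model (SF4)}
Here $C$ is convex, so $d_{C}^{2}$ is convex with a $2$-Lipschitz gradient. With the scaling of \cite[Section 3.3]{GSV}, the objective is $F_{2}(x) = d_{C}^{2}(x) + \delta_{Q}(Ax)$ and the augmented Lagrangian is
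\begin{equation*}
	L_{\rho}(x , u , y) = d_{C}^{2}(x) + \delta_{Q}(u) + \act{y , Ax - u} + \frac{\rho}{2}\norm{Ax - u}^{2}.
\end{equation*}

\algo{\textbf{Weighted Proximal ADMM.} Take $x^{0} \in \real^{n}$, $y^{0} \in \real^{m}$, $\rho > 0$ and $N \succ 0$. For $k \geq 0$ choose
\begin{align*}
	u^{k+1} & \in \argmin_{u} L_{\rho}(x^{k} , u , y^{k}), \\
	x^{k+1} & \in \argmin_{x} \big\{ L_{\rho}(x , u^{k+1} , y^{k}) + \tfrac{1}{2}\norm{x - x^{k}}_{N}^{2} \big\}, \\
	y^{k+1} & = y^{k} + \rho(Ax^{k+1} - u^{k+1}).
\end{align*}}

\section{Convergence Analysis} \label{Sec:Conv}
\begin{defi}[Semi-algebraic sets and arcs]
	A set $S \subseteq \real^{d}$ is \textit{semi-algebraic} if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A function is semi-algebraic if its graph is. An \textit{arc in} $S$ is a real-analytic map $\gamma : (-\delta , \delta) \to \real^{d}$, for some $\delta > 0$, with $\gamma(t) \in S$ for $0 < t < \delta$.
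\end{defi}

We use two textbook facts about such sets.
\begin{itemize}
	\item \textit{Tarski--Seidenberg Theorem} \cite[Proposition 2.2.4]{BCR}. A set defined from finitely many semi-algebraic conditions by logical connectives and quantifiers over real variables is semi-algebraic.
	\item \textit{Curve Selection Lemma} \cite[Proposition 8.1.13]{BCR}. If $S$ is semi-algebraic, then every point of its closure $\overline{S}$ equals $\gamma(0)$ for some arc $\gamma$ in $S$.
\end{itemize}
In the next lemma, think of a point of $S$ as one step of an algorithm, with length $s$ and energy $E$.

\begin{lemm}[Comparison with an arc] \label{L:Arc}
	Let $S \subseteq \real^{d}$ be semi-algebraic, let $E$ be a polynomial on $\real^{d}$, and let $s : \real^{d} \to [0 , \infty)$ be continuous and semi-algebraic. Let $\{\xi^{k}\}$ be a bounded sequence in $\overline{S}$. Assume that:
	\begin{itemize}
		\item[\rm(A)] there is $a > 0$ such that $a\,s(\xi^{k})^{2} \leq E(\xi^{k}) - E(\xi^{k+1})$ for all $k$;
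		\item[\rm(B)] for each arc $\gamma$ in $S$ there is $c > 0$ such that $(E \circ \gamma)'(t) \leq c\,s(\gamma(t))$ for all small $t > 0$.
	\end{itemize}
	Then $\sum_{k} s(\xi^{k}) < \infty$.
\end{lemm}
\begin{proof}
	Intersecting $S$ with an open ball that contains the sequence, we may assume that $S$ is bounded. Subtracting a constant from $E$, we may assume that $E(\xi^{k}) \downarrow 0$. If the value $0$ is reached, then (A) gives $s(\xi^{k}) = 0$ from then on. So suppose that $E(\xi^{k}) > 0$ for all $k$. By continuity, $E$ then takes arbitrarily small positive values on $S$.

	Consider the nearly shortest steps on each positive level:
	\begin{equation*}
		T = \big\{ \xi \in S : \ E(\xi) > 0, \text{ and } s(\xi) \leq s(\eta) + E(\xi) \text{ for all } \eta \in S \text{ with } E(\eta) = E(\xi) \big\}.
	\end{equation*}
	This set is bounded, and it is semi-algebraic by the Tarski--Seidenberg Theorem. By the definition of an infimum, every positive value that $E$ takes on $S$ is also taken on $T$. Hence $\overline{T}$ contains a zero of $E$, and we select an arc $\gamma$ in $T$ that starts there. Then $E(\gamma(t)) = t^{q}g(t)$ with an integer $q \geq 1$ and an analytic $g$ such that $g(0) > 0$. Taking $t\,g(t)^{1/q}$ as the new parameter, we arrange that $E(\gamma(t)) = t^{q}$.

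	If $t > 0$ is small and $\eta \in S$ satisfies $E(\eta) = t^{q}$, then (B) and the definition of $T$ give
	\begin{equation*}
		q\,t^{q-1} \leq c\,s(\gamma(t)) \leq c\,s(\eta) + c\,t^{q}.
	\end{equation*}
	For $t \leq 1/(2c)$ the last term is at most half of the left-hand side. Thus, for some $\varepsilon > 0$,
	\begin{equation} \label{E:Loj}
		q\,E(\eta)^{1 - 1/q} \leq 2c\,s(\eta) \quad \text{whenever } 0 < E(\eta) < \varepsilon.
	\end{equation}
	This holds for $\eta \in S$, and so by continuity for $\eta \in \overline{S}$. Put $t_{k} = E(\xi^{k})^{1/q}$. For large $k$, condition (A), the convexity of $t^{q}$ and \eqref{E:Loj} yield
	\begin{equation*}
		a\,s(\xi^{k})^{2} \leq t_{k}^{q} - t_{k+1}^{q} \leq q\,t_{k}^{q-1}(t_{k} - t_{k+1}) \leq 2c\,s(\xi^{k})(t_{k} - t_{k+1}).
	\end{equation*}
	Therefore $s(\xi^{k}) \leq (2c/a)(t_{k} - t_{k+1})$, and the sum telescopes.
\end{proof}

To state the general theorem, let $F$ be a proper lower semicontinuous function with values in $(-\infty , +\infty]$. Let $G$ be the set of triples $(p , F(p) , w)$ such that $F(p)$ is finite and $w$ is a \textit{regular subgradient} at $p$, that is,
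\begin{equation} \label{E:Reg}
	F(p') \geq F(p) + \act{w , p' - p} + o(\norm{p' - p}) \quad \text{as } p' \to p.
\end{equation}
The \textit{limiting subdifferential} is $\partial F(p) = \{ w : (p , F(p) , w) \in \overline{G} \}$, and $p$ is \textit{critical} if $0 \in \partial F(p)$; see \cite[Definition 8.3]{RW}.

The function $F$ has the \textit{KL property} if each $\bar{p}$ with $\partial F(\bar{p}) \neq \emptyset$ admits an open neighborhood $U$ and a continuous concave function $\varphi$ on some interval $[0 , \varepsilon)$, with $\varphi(0) = 0$ and a continuous positive derivative on $(0 , \varepsilon)$, such that
\begin{equation*}
	\varphi'\big(F(p) - F(\bar{p})\big)\norm{w} \geq 1 \quad \text{whenever } p \in U, \ 0 < F(p) - F(\bar{p}) < \varepsilon, \ w \in \partial F(p).
\end{equation*}

\begin{defi}[Gradient-like descent sequence \cite{BSTV,STV,GSV}]
	Let $p^{k} = (z^{k} , v^{k})$ and $\sigma_{k} = \norm{z^{k+1} - z^{k}}$. We call $\{p^{k}\}$ a \textit{gradient-like descent sequence} for $F$ if there are $\rho_{1} , \rho_{2} > 0$ such that:
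	\begin{itemize}
		\item[(C1)] $F(p^{k+1}) + \rho_{1}\sigma_{k}^{2} \leq F(p^{k})$ for all $k$;
		\item[(C2)] for all $k$, some $w^{k+1} \in \partial F(p^{k+1})$ satisfies $\norm{w^{k+1}} \leq \rho_{2}\sigma_{k}$;
		\item[(C3)] $\limsup_{j} F(p^{k_{j}}) \leq F(\bar{p})$ whenever a subsequence $p^{k_{j}}$ tends to $\bar{p}$.
	\end{itemize}
\end{defi}

\begin{theo}[Global Convergence] \label{T:Global}
	Let $F$ be proper and lower semicontinuous, and suppose that it is semi-algebraic or has the KL property. If $\{(z^{k} , v^{k})\}$ is a bounded gradient-like descent sequence for $F$, then $\sum_{k} \norm{z^{k+1} - z^{k}} < \infty$, so $z^{k}$ tends to some $z^{\ast}$. Moreover, $(z^{\ast} , v^{\ast})$ is critical for every limit point $v^{\ast}$ of $\{v^{k}\}$.
\end{theo}
\begin{proof}
	The values $F(p^{k})$, $k \geq 1$, are finite and non-increasing. They are bounded below by lower semicontinuity, so we may assume that $F(p^{k}) \downarrow 0$. Then $\sigma_{k} \to 0$ and $w^{k} \to 0$. At any limit point $\bar{p}$, lower semicontinuity and (C3) give $F(\bar{p}) = 0$. Hence $(\bar{p} , F(\bar{p}) , 0) \in \overline{G}$, which says that $\bar{p}$ is critical.

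	It remains to sum the steps. Put $e_{k} = F(p^{k+1}) + \rho_{1}\sigma_{k}^{2}$. By (C1) we have $e_{k+1} \leq F(p^{k+1})$, that is,
	\begin{equation} \label{E:Energy}
		\rho_{1}\sigma_{k}^{2} \leq e_{k} - e_{k+1}.
	\end{equation}

	\textit{Suppose that $F$ is semi-algebraic.} Writing \eqref{E:Reg} with quantifiers shows that $G$ is semi-algebraic. We apply Lemma \ref{L:Arc} to
	\begin{equation*}
		S = G \times \real, \qquad E(p , r , w , \sigma) = r + \rho_{1}\sigma^{2}, \qquad s(p , r , w , \sigma) = \norm{w} + |\sigma|,
	\end{equation*}
	and to the bounded sequence $\xi^{k} = (p^{k+1} , F(p^{k+1}) , w^{k+1} , \sigma_{k}) \in \overline{S}$. Since $\sigma_{k} \leq s(\xi^{k}) \leq (1 + \rho_{2})\sigma_{k}$, condition (A) follows from \eqref{E:Energy}. Along an arc $(p(t) , r(t) , w(t) , \sigma(t))$ in $S$, at any $t > 0$, \eqref{E:Reg} gives
	\begin{equation*}
		r(h) - r(t) \geq \act{w(t) , p(h) - p(t)} + o(|h - t|).
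	\end{equation*}
	Letting $h \to t$ from both sides, we get $\dot{r} = \act{w , \dot{p}}$, where dots denote derivatives in $t$. So $\dot{E} = \act{w , \dot{p}} + 2\rho_{1}\sigma\dot{\sigma}$, and (B) holds because $\dot{p}$ and $\dot{\sigma}$ are bounded near $t = 0$. The lemma gives $\sum_{k} \sigma_{k} < \infty$.

	\textit{Suppose instead that the KL property is given.} We may assume that all $F(p^{k})$ are positive, since otherwise $\sigma_{k}$ is eventually zero. As in \cite[Lemma 6]{BST}, cover the compact set of limit points by finitely many of the neighborhoods $U$ of these points, and let $\varphi$ be the sum of the corresponding functions. By (C2), $\rho_{2}\sigma_{k}\varphi'(F(p^{k+1})) \geq 1$ for large $k$. One of the two terms of $e_{k}$ is at least $e_{k}/2$, and in either case
	\begin{equation*}
		1/\sigma_{k} \leq \psi(e_{k}), \quad \text{where } \psi(e) = \rho_{2}\varphi'(e/2) + \sqrt{2\rho_{1}/e}.
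	\end{equation*}
	Since $\psi$ is decreasing, \eqref{E:Energy} gives $\rho_{1}\sigma_{k} \leq \int_{e_{k+1}}^{e_{k}} \psi$. The sum is finite because $\psi$ is integrable near $0$.
\end{proof}

\subsection{Convergence of the CQ Algorithm} \label{SSec:CQ}
The proof below uses Lemma \ref{L:Arc} only, and is independent of Theorem \ref{T:Global}.

\begin{prop} \label{P:CQ}
	Let $C$ and $Q$ be semi-algebraic, and let $\{(x^{k} , u^{k})\}$ be a bounded sequence of the CQ Algorithm. Then $\sum_{k} \norm{x^{k+1} - x^{k}} < \infty$, so $x^{k}$ tends to some $x^{\ast}$. For every limit point $u^{\ast}$ of $\{u^{k}\}$, zero is a regular subgradient of $F_{1}$ at $(x^{\ast} , u^{\ast})$. In particular, this pair is critical.
\end{prop}
\begin{proof}
	Put $M = \tau I - \lambda A^{T}A \succ 0$ and
	\begin{align*}
		E(x , u , x_{+}) & = \frac{\lambda}{2}\norm{Ax_{+} - u}^{2} + \frac{1}{2}\norm{x_{+} - x}_{M}^{2} \\
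		& = \frac{\lambda}{2}\norm{Ax - u}^{2} + \lambda\act{A^{T}(Ax - u) , x_{+} - x} + \frac{\tau}{2}\norm{x_{+} - x}^{2}.
	\end{align*}
	Completing the square shows that $x^{k+1}$ minimizes $E(x^{k} , u^{k+1} , \cdot)$ over $C$. Thus $\xi^{k} = (x^{k} , u^{k+1} , x^{k+1})$ belongs to the closed semi-algebraic set of all steps,
	\begin{equation*}
		S = \big\{ (x , u , x_{+}) : \ u \in P_{Q}(Ax), \ x_{+} \in \argmin_{C} E(x , u , \cdot) \big\}.
	\end{equation*}
	Take $s = \norm{x_{+} - x}$. Condition (A) follows from the minimality of $x^{k+2}$ and then of $u^{k+2}$:
	\begin{equation*}
		E(\xi^{k+1}) \leq \frac{\lambda}{2}\norm{Ax^{k+1} - u^{k+2}}^{2} \leq \frac{\lambda}{2}\norm{Ax^{k+1} - u^{k+1}}^{2} = E(\xi^{k}) - \frac{1}{2}\norm{x^{k+1} - x^{k}}_{M}^{2}.
	\end{equation*}
	For (B), take an arc $(x(t) , u(t) , x_{+}(t))$ in $S$ and fix $t > 0$. The functions $h \mapsto E(x(t) , u(t) , x_{+}(h))$ and $h \mapsto \norm{Ax(t) - u(h)}^{2}$ have local minima at $h = t$. Hence $\dot{x}_{+}$ contributes nothing to $\dot{E}$, and $\act{Ax - u , \dot{u}} = 0$. What remains is
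	\begin{equation*}
		\dot{E} = \act{M(x - x_{+}) , \dot{x}} - \lambda\act{Ax_{+} - u , \dot{u}} = \act{x - x_{+} , \, M\dot{x} + \lambda A^{T}\dot{u}}.
	\end{equation*}
	The second factor is bounded near $t = 0$, which proves (B). By Lemma \ref{L:Arc}, the steps are summable.

	Since $S$ is closed, it contains $(x^{\ast} , u^{\ast} , x^{\ast})$. This means that $F_{1}(x^{\ast} , u) \geq F_{1}(x^{\ast} , u^{\ast})$ and $F_{1}(x , u^{\ast}) \geq F_{1}(x^{\ast} , u^{\ast}) - \frac{1}{2}\norm{x - x^{\ast}}_{M}^{2}$ for all $(x , u) \in C \times Q$. For such pairs, expanding the squares gives
	\begin{equation} \label{E:Cross}
		F_{1}(x , u) = F_{1}(x , u^{\ast}) + F_{1}(x^{\ast} , u) - F_{1}(x^{\ast} , u^{\ast}) - \lambda\act{A(x - x^{\ast}) , u - u^{\ast}}.
	\end{equation}
	So $F_{1}(x , u) \geq F_{1}(x^{\ast} , u^{\ast}) - O(\norm{x - x^{\ast}}^{2} + \norm{u - u^{\ast}}^{2})$, which implies \eqref{E:Reg} with $w = 0$.
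\end{proof}

Both main statements are now proved. The next two subsections cover the remaining methods of \cite{GSV}.

\subsection{Convergence of AM}
\begin{prop}
	Let $C$ and $Q$ be semi-algebraic with $Q$ convex, and let $\{(x^{k} , u^{k})\}$ be a bounded sequence of AM. Then $u^{k}$ tends to some $u^{\ast}$, and $(x^{\ast} , u^{\ast})$ is critical for $F_{1}$ for every limit point $x^{\ast}$ of $\{x^{k}\}$.
\end{prop}
\begin{proof}
	For $k \geq 1$, the point $\xi^{k} = (u^{k} , x^{k} , u^{k+1})$ lies in the closed semi-algebraic set
	\begin{equation*}
		S = \big\{ (u , x , u_{+}) : \ x \in \argmin_{x' \in C} \norm{Ax' - u}, \ u_{+} \in P_{Q}(Ax) \big\}.
	\end{equation*}
	Take $s = \norm{u_{+} - u}$ and $E = \norm{Ax - u_{+}}^{2} + s^{2}$. The Pythagorean inequality for the projection onto the convex set $Q$, followed by the minimality of $x^{k+1}$, gives (A):
	\begin{equation*}
		E(\xi^{k+1}) \leq \norm{Ax^{k+1} - u^{k+1}}^{2} \leq \norm{Ax^{k} - u^{k+1}}^{2} = E(\xi^{k}) - s(\xi^{k})^{2}.
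	\end{equation*}
	Along an arc in $S$, minimality gives $\act{Ax - u , A\dot{x}} = \act{Ax - u_{+} , \dot{u}_{+}} = 0$ as before. So $\dot{E} = 2\act{u - u_{+} , A\dot{x} + \dot{u} - \dot{u}_{+}}$, which gives (B). By Lemma \ref{L:Arc}, $u^{k}$ converges. Finally, $(u^{\ast} , x^{\ast} , u^{\ast}) \in S$, so each of $x^{\ast}$ and $u^{\ast}$ minimizes $F_{1}$ when the other is fixed. Criticality follows from \eqref{E:Cross}.
\end{proof}

\subsection{Convergence of the Lagrangian-Based Algorithm}
The proposition in \cite[Section 3.3]{GSV} is printed with no condition on $\rho$ and $N$ other than positivity, but a further condition is needed. For $A = 1$, $C = \real$, $Q = \{-5 , 5\}$ and $\rho = N = 1$, the method has the periodic orbit $(x^{k} , u^{k} , y^{k}) = (-1)^{k}(1 , 5 , -2)$. We therefore assume that
\begin{equation} \label{E:Par}
	\rho\,\mu\,\lambda_{\min}(AA^{T}) > 4(2 + \norm{N})^{2}, \quad \text{where } \mu = \lambda_{\min}\big(N + \tfrac{\rho}{2}A^{T}A\big).
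\end{equation}
If $AA^{T} \succ 0$ and $N$ is fixed, this holds for all large $\rho$. We make no claim outside \eqref{E:Par}. In particular, we do not claim the whole range $\kappa(A^{T}A) < 2$ tabulated in \cite{GSV} for the linearized variant. The proof is the usual reduction of ADMM to a descent method, with a merit function of the kind used by Li and Pong \cite{LP}.

\begin{prop}
	Let $C$ and $Q$ be semi-algebraic with $C$ convex, and assume \eqref{E:Par}. For every bounded sequence $\{(x^{k} , u^{k} , y^{k})\}$ of the Weighted Proximal ADMM, $x^{k}$ tends to a critical point of $F_{2}$.
\end{prop}
\begin{proof}
	We apply Theorem \ref{T:Global} to the semi-algebraic function $F(x , x' , u , y) = L_{\rho}(x , u , y) + \frac{\mu}{2}\norm{x - x'}^{2}$, with $z^{k} = (x^{k} , x^{k-1})$ and $v^{k} = (u^{k} , y^{k})$ for $k \geq 1$. Write $\Delta x = x^{k+1} - x^{k}$ and $\Delta y = y^{k+1} - y^{k}$. The optimality conditions of the two minimizations are
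	\begin{equation} \label{E:Opt}
		\nabla d_{C}^{2}(x^{k+1}) + A^{T}y^{k+1} + N\Delta x = 0, \qquad y^{k+1} - \rho A\Delta x \in \partial\delta_{Q}(u^{k+1}).
	\end{equation}
	Subtracting two consecutive instances of the equation gives $\norm{A^{T}\Delta y} \leq \sqrt{2}\,(2 + \norm{N})\sigma_{k}$. By \eqref{E:Par}, it follows that $\norm{\Delta y}^{2}/\rho \leq \beta\sigma_{k}^{2}$ for a constant $\beta < \mu/2$.

	The $u$-update does not increase $L_{\rho}$. The $x$-update minimizes a convex function plus a quadratic with Hessian $N + \rho A^{T}A$, so it lowers $L_{\rho}$ by at least $\frac{1}{2}\norm{\Delta x}_{2N + \rho A^{T}A}^{2} \geq \mu\norm{\Delta x}^{2}$. The $y$-update raises $L_{\rho}$ by $\norm{\Delta y}^{2}/\rho$. Together these give (C1) with $\rho_{1} = \mu/2 - \beta$.

	The function $F$ is the sum of $\delta_{Q}(u)$ and a $C^{1}$ function. Hence (C3) holds, and \eqref{E:Opt} gives (C2) with
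	\begin{equation*}
		w^{k+1} = \big( (\mu I - N)\Delta x + A^{T}\Delta y , \ -\mu\Delta x , \ -\rho A\Delta x - \Delta y , \ \Delta y/\rho \big).
	\end{equation*}
	So $x^{k} \to x^{\ast}$, and some $(x^{\ast} , x^{\ast} , u^{\ast} , y^{\ast})$ is critical for $F$. This means that $Ax^{\ast} = u^{\ast}$, $y^{\ast} \in \partial\delta_{Q}(u^{\ast})$ and $\nabla d_{C}^{2}(x^{\ast}) + A^{T}y^{\ast} = 0$. Since $A$ is surjective, $\partial F_{2}(x^{\ast}) = \nabla d_{C}^{2}(x^{\ast}) + A^{T}\partial\delta_{Q}(Ax^{\ast})$ by \cite[Exercises 8.8 and 10.7]{RW}, and this set contains $0$.
\end{proof}

\section{Problems with Multiple Sets} \label{Sec:Multi}
Suppose that we seek $x \in C$ with $A_{j}x \in Q_{j}$ for $1 \leq j \leq r$, where all sets are non-empty, closed and semi-algebraic. The simultaneous method of \cite[Section 4]{GSV} is
\begin{equation*}
	u_{j}^{k+1} \in P_{Q_{j}}(A_{j}x^{k}), \qquad x^{k+1} \in P_{C}\Big(x^{k} - \frac{1}{\tau}\sum_{j=1}^{r} A_{j}^{T}(A_{j}x^{k} - u_{j}^{k+1})\Big).
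\end{equation*}
This is the CQ Algorithm with $\lambda = 1$, $Q = Q_{1} \times \cdots \times Q_{r}$ and $Ax = (A_{1}x , \ldots , A_{r}x)$. Proposition \ref{P:CQ} therefore applies when $\tau > \norm{\sum_{j} A_{j}^{T}A_{j}}$, and none of the sets has to be convex.
\bigskip

In summary, the convergence proof for the non-convex CQ Algorithm comes down to two computations with a quadratic energy: its decrease along the iterates, and its derivative along an arc of steps. One application of curve selection then shows that the iterates have finite length.

\end{document}
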